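\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=33mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sh}{\mathsf{h}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Boundary control of Maxwell's equations in a conductor]{The reach of optimal boundary control for Maxwell's equations in a conducting medium}
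\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Bolza problem for the Maxwell system considered by Bucci and Eller, and ask which field is left at the final time as the weight of the control tends to zero. The cavity is smooth and is controlled on its whole boundary. The permittivity, permeability and conductivity are smooth and pointwise proportional, as in any isotropic medium. We prove that, whatever the conductivity, the closure of the reachable set is independent of the horizon beyond a sharp time, twice the travel-time inradius. We compute this closure, and the limit of the Riccati operator, when the relaxation rate $\kappa=\sigma/\ve$ obeys the minimum principle and either obeys the maximum principle too or is small. The minimum principle alone is not enough. In particular, if the boundary is connected and $\kappa$ has no critical points, then every electric field, with arbitrary interior charge, can be approximately created or removed from the boundary. By contrast, whenever $\kappa$ is not constant, exact null controllability fails in every time for some smooth charge-free data, and their optimal cost decays at no power rate.
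\end{abstract}

\maketitle

\section{Introduction and main result}

Let $\Omega\subset\R^3$ be a bounded connected open set with smooth boundary $\Gamma$ and outer normal $\nu$. An electromagnetic field $y=(e,h)$ in $\Omega$, driven by a surface current $g$, solves
\begin{equation}\label{e:maxwell}
\begin{aligned}
\ve e_t-\curl h+\sigma e&=0,\qquad \mu h_t+\curl e=0 &&\text{in }(0,T)\times\Omega,\\
\nu\times h&=g &&\text{on }(0,T)\times\Gamma,\\
y(0)&=y_0 &&\text{in }\Omega .
\end{aligned}
\end{equation}
Throughout, $\ve$ is a real symmetric positive definite matrix with entries in $C^\infty(\overline\Omega)$, and
\begin{equation}\label{e:media}
\mu=\beta\ve,\qquad \sigma=\kappa\ve,\qquad \beta,\kappa\in C^\infty(\overline\Omega),\quad \beta>0,\quad\kappa\ge0 .
\end{equation}
Every smooth isotropic medium is of this form. The scalar $\kappa$ is the rate at which charge relaxes, and we put $M=\max\kappa$. The state space is $Y=L^2(\Omega,\C^6)$, with the energy norm $\|y\|^2=\|e\|_\ve^2+\|h\|_\mu^2$. The control space is $U=H^{1/2}_{\rm tan}(\Gamma)$, and the cost is
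\begin{equation}\label{e:cost}
J_\alpha(g)=\alpha\int_0^T\|g(t)\|_U^2\,dt+\|y(T)\|^2,\qquad \alpha>0 .
\end{equation}

Bucci and Eller \cite{BE} studied this problem for more general coefficients. They obtained the optimal pair, its feedback form, and a Riccati operator $P_\alpha$ (their $P(0)$) with $\min J_\alpha=(P_\alpha y_0,y_0)$. The aim of the optimization is to make $y(T)$ small. Here we determine how small it can be made, which amounts to finding the limit of $P_\alpha$ as $\alpha\to0$.

\smallskip
For $\sigma=0$ the answer is known. Exact controllability of divergence-free fields under geometric conditions is proved in \cite{Lag,Nic,Phu}. Approximate controllability without such conditions is treated in \cite{BG,KLS}. It rests on Tataru's uniqueness theorem \cite{Tat}, extended to the Maxwell system by Eller, Isakov, Nakamura and Tataru \cite{EINT}. The charge $\rho=\dv(\ve e)$ is conserved in this case and cannot be influenced. For conducting media, the closest work that we know is that of Krigman and Wayne \cite{KW} on constant conductivity in a cube. Variable conductivity has been studied as a damping mechanism \cite{E19,Wau} and as a source of essential spectrum \cite{Las,ABMW}.

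A variable $\kappa$ changes the nature of the problem, because
\begin{equation}\label{e:charge}
\rho_t+\kappa\rho=-\nabla\kappa\cdot\ve e .
\end{equation}
Waves now deposit charge, so Gauss' law is no longer a constraint on the state. The uniqueness theorem of \cite{EINT} uses that law to reduce the system to weakly coupled wave equations. Without it, every surface at rest is characteristic, and unique continuation does fail. For instance, $e=f(\kappa)\exp(-\kappa t)\nabla\kappa$, $h=0$ solves the differential equations in \eqref{e:maxwell} for every function $f$. We show that, under natural conditions on $\kappa$, fields of this kind and static magnetic fields are the only ones hidden from the boundary. To our knowledge, the reachable set had not been described for variable $\kappa$.

\subsection{Main results}
Let $\cR_T$ be the closure in $Y$ of the set of states $y(T)$ reached from $y_0=0$ by controls $g\in L^2(0,T;U)$.

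\begin{problem}
Find $\cR_T$, and the limits as $\alpha\to0$ of the optimal final state $\hat y_\alpha(T)$ and of the Riccati operator $P_\alpha$.
\end{problem}

Travel time is measured by the Riemannian metric with inverse $\gamma^{ij}=\ve_{ij}/(\beta\det\ve)$. In an isotropic medium this metric is $\ve\mu\,dx^2$. With $\dist$ the corresponding distance, set
\[
T_*=2\max_{x\in\overline\Omega}\dist(x,\Gamma).
\]
Let $\omega_1>0$ be the lowest nonzero resonant frequency of the cavity when $\sigma=0$ and $g=0$. We use two conditions, which are the minimum and the maximum principle for $\kappa$:
\begin{itemize}
\item[$(H_-)$] for every $c$, each component of $\{x\in\overline\Omega:\kappa(x)<c\}$ meets $\Gamma$;
\item[$(H_+)$] for every $c$, each component of $\{x\in\overline\Omega:\kappa(x)>c\}$ meets $\Gamma$.
\end{itemize}
Both hold if $\kappa$ has no critical point in $\Omega$, or if it is a monotone function of one Cartesian coordinate. Finally, let
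\begin{equation}\label{e:Y0}
Y_0=\big\{(e,h)\in H_0(\curl,\Omega)^2:\ \curl e=\curl h=0,\quad \nabla\kappa\times e=0\big\}.
\end{equation}
This is a closed subspace of $Y$, and we denote the orthogonal projection onto it by $\Pi_0$.

\begin{theorem}[Main result]\label{t:main}
Under assumption \eqref{e:media}, the following statements hold.
\begin{enumerate}
\item[\bf S1.] The space $\cR_T$ is the same for all $T>T_*$. It is strictly smaller for $T<T_*$.

\item[\bf S2.] Assume $(H_-)$, and assume either $(H_+)$ or $\sqrt3\,M<\omega_1$. Then
\[
\cR_T=Y_0^\perp\qquad\text{for all } T>T_* .
\]

\item[\bf S3.] Under the assumptions of {\bf S2}, let $T>T_*$, $y_0\in Y$ and $\Pi_0y_0=(e_*,h_*)$. Then, in $Y$, as $\alpha\to0$,
\[
\hat y_\alpha(T)\longrightarrow\big(\exp(-\kappa T)e_*,h_*\big),\qquad
P_\alpha y_0\longrightarrow\big(\exp(-2\kappa T)e_*,h_*\big).
\]
In particular, the optimal cost tends to zero if and only if $y_0\perp Y_0$.

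\item[\bf S4.] Assume that $\kappa$ is not constant, and let $T>0$. There is $a\in C_c^\infty(\Omega,\C^3)$ such that $y_0=(0,\mu^{-1}\curl a)\in Y_0^\perp$ satisfies
\[
\limsup_{\alpha\to0}\,\alpha^{-\delta}(P_\alpha y_0,y_0)=\infty\qquad\text{for every }\delta>0 .
\]
In particular, no control steers $y_0$ to zero at time $T$.

\item[\bf S5.] There is a smooth isotropic medium in a ball, satisfying $(H_-)$, for which $\cR_T\ne Y_0^\perp$ for every $T$.
\end{enumerate}
\end{theorem}

For constant $\kappa$, statement {\bf S2} gives back the familiar divergence constraints. The next result shows how different the variable case is.

\begin{corollary}\label{c:main}
Assume \eqref{e:media} and $T>T_*$.

\noindent a) If $\Gamma$ is connected and $\kappa$ has no critical point in $\overline\Omega$, then
\[
\cR_T=\{(e,h)\in Y:\ \dv(\mu h)=0\}.
\]
Thus there is no constraint at all on the electric field, and the optimal cost tends to zero whenever $\dv(\mu h_0)=0$.

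\noindent b) Let $\Omega$ be a ball centred at $0$, let $\kappa$ be radial with $\partial_r\kappa<0$ for $r>0$, and let $\sqrt3\,M<\omega_1$. Then $(e,h)\in\cR_T$ if and only if $\dv(\mu h)=0$ and the flux of $\ve e$ through almost every sphere $|x|=r$ vanishes.
\end{corollary}

\begin{remark}
The constraint in b) has a simple meaning. By Stokes' theorem, the charge enclosed by a closed level surface $\{\kappa=c\}$ decays like $\exp(-ct)$, whatever the control does. Part a) applies however small $\nabla\kappa$ is. We do not determine the exact rate of convergence in {\bf S3}, and we do not treat $T=T_*$ or tensors that are not proportional.
\end{remark}

\subsection{An outline of the paper}
Section~\ref{s:setup} reduces the problem to a study of the states that are invisible from the boundary. In Section~\ref{s:time} we prove {\bf S1}. Since vanishing does not propagate, we propagate instead the smallness of time derivatives of very high order. The tool is Tataru's Carleman estimate, and the idea of carrying estimates on Gaussian regularizations from one step to the next is due to Laurent and L\'eautaud \cite{LL}. The outcome is that the generator is bounded on the invisible states.

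Viewing the invisible states as an invariant subspace goes back to \cite{BLR}, where that subspace is finite-dimensional. Here it is infinite-dimensional and may carry continuous spectrum. In Section~\ref{s:limit} we show that the generator is self-adjoint on it for the form $\|e\|_\ve^2-\|h\|_\mu^2$, and we compare its spectral projections with the level sets of $\kappa$. This gives {\bf S2}, {\bf S3} and the corollary. Section~\ref{s:exact} proves {\bf S4}, a phenomenon akin to the lack of null controllability for equations with memory \cite{GI}. Section~\ref{s:example} proves {\bf S5}.

\section{On the dynamics and the invisible states}\label{s:setup}

\subsection{The operators}
On $\cD(A)=H(\curl,\Omega)\times H_0(\curl,\Omega)$ let $A=A_0-K$, where
\[
A_0(e,h)=(\ve^{-1}\curl h,-\mu^{-1}\curl e),\qquad K(e,h)=(\kappa e,0).
\]
The operator $A_0$ is skew-adjoint. Hence $A$ generates a group $e^{tA}$, contractive for $t\ge0$, and
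\begin{equation}\label{e:diss}
\re(Ay,y)=-(\kappa e,e)_\ve,\qquad A^*=\Theta A\Theta,\quad\text{where }\Theta(e,h)=(e,-h).
\end{equation}
The space $\cD(A)\cap(\ker A_0)^\perp$ embeds compactly in $Y$ \cite{Web}, and $\|A_0y\|\ge\omega_1\|y\|$ on it.

We recall the following facts from \cite[Sections 2 and 3]{BE}, which rely on \cite{E12}. The solution of \eqref{e:maxwell} satisfies
\[
y(T)=e^{TA}y_0+L_Tg,\qquad L_Tg=\int_0^Te^{(T-t)A}Bg(t)\,dt,
\]
and $L_T\colon L^2(0,T;U)\to Y$ is bounded. The operator $B^*\colon\cD(A)\to U$ is the tangential trace of the electric component, followed by an isomorphism $H^{-1/2}_{\rm tan}(\Gamma)\to U$. The map $p\mapsto B^*e^{\cdot A^*}p$ extends continuously from $Y$ to $L^2(0,T;U)$, and $(L_T^*p)(t)=B^*e^{(T-t)A^*}p$. Finally,
\begin{equation}\label{e:optimal}
\hat y_\alpha(T)=(I+\alpha^{-1}L_TL_T^*)^{-1}e^{TA}y_0,\qquad P_\alpha y_0=e^{TA^*}\hat y_\alpha(T).
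\end{equation}

\subsection{Invisible states}
Since $B^*\Theta=B^*$, the function $t\mapsto B^*e^{tA}y$ lies in $L^2_{\rm loc}(\R;U)$ for every $y\in Y$. Let $N_T$ be the space of those $y$ for which it vanishes on $(0,T)$, and $N$ the space of those for which it vanishes on $\R$. Both are closed, $N$ is invariant under the group, and
\begin{equation}\label{e:duality}
\cR_T^\perp=\ker L_T^*=\Theta N_T .
\end{equation}

\begin{lemma}\label{l:Y0}
The space $Y_0$ reduces the group, and $A=A^*=-K$ on it. Moreover, $N\cap\ker A\subset Y_0\subset N$.
\end{lemma}

\begin{proof}
The identity $\curl(\kappa e)=\kappa\curl e+\nabla\kappa\times e$ shows that $KY_0\subset Y_0$. Also $A_0=0$ and $B^*=0$ on $Y_0$. This proves the first assertion and the inclusion $Y_0\subset N$.

If $y\in N\cap\ker A$, then $B^*y=0$, and $\kappa e=0$ by \eqref{e:diss}. Hence $A_0y=0$ and $\nabla\kappa\times e=\curl(\kappa e)=0$.
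\end{proof}

\subsection{A wave equation for the magnetic field}
Extend $\ve,\beta,\kappa$ smoothly to $\R^3$, keeping $\ve$ and $\beta$ positive and making all three constant far away. Fields on $\Omega$ are always extended by zero. For fields in $H_0(\curl,\Omega)$, this extension commutes with the curl.

Let $(e,h)$ solve the differential equations in \eqref{e:maxwell} on all of $\R^3$ during some time interval, with $\dv(\mu h)=0$. Then
\[
\mu h_{tt}+\curl(\ve^{-1}\curl h)=-\kappa\mu h_t+\nabla\kappa\times e .
\]
The principal symbol of $\curl\ve^{-1}\curl$ sends $h$ to $(\det\ve)^{-1}\ve[(\xi\cdot\ve\xi)h-(\xi\cdot\ve h)\xi]$. The second term is of lower order on fields with $\dv(\beta\ve h)=0$. With $\Box=\partial_t^2-\sum\gamma^{ij}\partial_i\partial_j$, we obtain
\begin{equation}\label{e:system}
\Box h=Dh+\mu^{-1}(\nabla\kappa\times e),\qquad e_t=-\kappa e+\ve^{-1}\curl h .
\end{equation}
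Here $D$ is a matrix differential operator of first order in $(t,x)$, whose coefficients are smooth and independent of $t$. We shall also use the elliptic estimate
\begin{equation}\label{e:H1}
\|h\|_{H^1(\R^3)}\le C\big(\|h\|_{L^2}+\|\curl h\|_{L^2}\big)\qquad\text{if }\dv(\mu h)=0\text{ in }\R^3 .
\end{equation}

\section{The critical time}\label{s:time}

No condition is imposed on $\kappa$ in this section. Statement {\bf S1} will follow from the next result.

\begin{proposition}\label{p:analytic}
Let $T>T_*$ and $y_0\in N_T\cap\cD(A^3)$. Then $t\mapsto(e^{tA}y_0,z)$ is real-analytic on $\R$ for every $z\in Y$.
\end{proposition}

\subsection{Gaussian regularization. Quiet points}
Fix $y_0$ as in the proposition, and put $w(t)=(e,h)=e^{(t+T/2)A}Ay_0$ for $|t|<T/2$. The fields $e^{(t+T/2)A}A^jy_0$, $j=0,1,2$, lie in $H_0(\curl,\Omega)^2$. Thus $w$ solves Maxwell's equations in $\R^3$, and $\mu h$ is a curl there. So \eqref{e:system} holds. We have $w\in C^2(L^2)$, then $h\in C^1(H^1)$ by \eqref{e:H1}, and then $h\in C(H^2)$ by \eqref{e:system}.

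Fix $\ell\in(T_*/2,T/2)$ and $\theta\in C_c^\infty(-T/2,T/2)$ with $\theta=1$ near $[-\ell,\ell]$. For $\lambda\ge1$ and integers $n\ge0$, define
\[
G_\lambda(t)=\Big(\frac{\lambda}{2\pi}\Big)^{1/2}e^{-\lambda t^2/2},\qquad
w_n^\lambda=(e_n,h_n)=\lambda^{-n}G_\lambda^{(n)}*(\theta w).
\]
In this section convolutions are in $t$, and unmarked norms are those of $L^2(\R^4)$. Cram\'er's inequality for Hermite polynomials gives
\[
|G_\lambda^{(n)}(t)|\le\sqrt{n!}\,\lambda^{(n+1)/2}e^{-\lambda t^2/4}.
\]
Therefore
\begin{equation}\label{e:apriori}
\|e_n\|+\|h_n\|_{H^2(\R^4)}\le C(n!\,\lambda^{-n})^{1/2},
\end{equation}
and the right side is at most $C$ when $n\le\lambda$. From \eqref{e:system} we get
\begin{equation}\label{e:chain}
\Box h_n=Dh_n+\mu^{-1}(\nabla\kappa\times e_n)+r_n,\qquad
\lambda e_{n+1}=-\kappa e_n+\ve^{-1}\curl h_n+r_n' .
\end{equation}
The remainders come from derivatives of $\theta$. Hence they are $O(e^{-c\lambda})$ in $L^2((-\ell,\ell)\times\R^3)$, uniformly for $n\le\lambda$.

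Call a point of $\R^4$ \emph{quiet} if it has a neighbourhood $O$, and there are $c,\eta_0\in(0,1)$, with the following property. For every $\eta\in(0,\eta_0)$ and all $\lambda\ge\lambda_0(\eta)$,
\begin{equation}\label{e:quiet}
\|w_n^\lambda\|_{L^2(O)}\le e^{-c\lambda}\qquad\text{whenever }\eta\lambda\le n\le\eta_0\lambda .
\end{equation}
The quiet points form an open set, which contains $\R\times(\R^3\setminus\overline\Omega)$. A compact set of quiet points has a neighbourhood on which \eqref{e:quiet} holds. By interpolation with \eqref{e:apriori}, $\|h_n\|_{H^1}$ obeys the same bound on a smaller neighbourhood, with a smaller $c$.

\subsection{Propagation across a timelike surface}
Let $\phi$ be real and smooth near $p_0\in\R^4$, with
\begin{equation}\label{e:timelike}
\phi(p_0)=0,\qquad \phi_t^2<\sum\gamma^{ij}\partial_i\phi\,\partial_j\phi\quad\text{at }p_0 .
\end{equation}
We use Tataru's estimate \cite{Tat} in the form given in \cite[Section~2]{LL}. There are a real quadratic polynomial $\psi$, a ball $\cB$ centred at $p_0$, and constants $\varsigma,d,c,C>0$ with two properties. First,
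\begin{equation}\label{e:psi}
\psi(p_0)=0,\qquad \psi(p)\le-c|p-p_0|^2\quad\text{on }\overline\cB\cap\{\phi\le0\}.
\end{equation}
Second, set $Q_\tau v=G_{\tau/\varsigma}*(e^{\tau\psi}v)$ and $\|v\|_{1,\tau}=\|\nabla_{t,x}v\|+\tau\|v\|$. Then, for large $\tau$ and $v\in H^2$ supported in $\cB$,
\[
\tau^{1/2}\|Q_\tau v\|_{1,\tau}\le C\|Q_\tau\Box v\|+Ce^{-d\tau}\big(\|e^{\tau\psi}\Box v\|+\|e^{\tau\psi}v\|_{1,\tau}\big).
\]

As usual, derivatives can be moved inside $Q_\tau$. Indeed, $Q_\tau\partial v=\partial Q_\tau v-\tau Q_\tau(v\,\partial\psi)$, and $\partial\psi$ is affine. The operator $Q_\tau$ commutes with functions of $x$, while $Q_\tau(tv)=(t+\varsigma\tau^{-1}\partial_t)Q_\tau v$. For large $|t|$, the function $tQ_\tau v$ is a Gaussian tail. After decreasing $d$, we thus have
\begin{equation}\label{e:carleman}
\tau^{1/2}\big(\|Q_\tau\nabla v\|+\|Q_\tau v\|\big)\le C\|Q_\tau\Box v\|+Ce^{-d\tau}\big\|e^{\tau\psi}(|v|+|\nabla v|+|\Box v|)\big\| ,
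\end{equation}
where $\nabla=\nabla_{t,x}$.

\begin{lemma}\label{l:local}
Let $p_0\in(-\ell,\ell)\times\R^3$ and assume \eqref{e:timelike}. If all points near $p_0$ with $\phi>0$ are quiet, then $p_0$ is quiet.
\end{lemma}

\begin{proof}
{\bf a.} (Cut-offs.) Shrink $\cB$ so that its closure lies in $(-\ell,\ell)\times\R^3$ and all points of $\overline\cB\cap\{\phi>0\}$ are quiet. Take $\chi_0\in C_c^\infty(\cB)$ equal to $1$ near $p_0$. By \eqref{e:psi} there is $\delta\in(0,d/2)$ with $\psi<-\delta$ on $\supp\nabla\chi_0\cap\{\phi\le0\}$.

Consider the harmonic measure of the segment $[1,2]$ in $\{\re\zeta>0\}\setminus[1,2]$. By Hopf's lemma it is at least $c_0\re\zeta$ for $|\zeta|\le1/2$, with an absolute constant $c_0\in(0,1)$. Put $\delta_1=c_0\delta/2$ and $\chi=\chi_0\,\chi_1(\psi)$, where $\chi_1$ is smooth, equals $1$ on $(-\infty,\delta_1/2]$ and vanishes on $[\delta_1,\infty)$. Then $\chi=1$ near $p_0$, and $\psi\le\delta_1$ on $\supp\chi$. The compact set
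\[
S=\supp\nabla\chi\cap\{\psi\ge-\delta\}
\]
lies in $\{\phi>0\}$. Hence there are $c_1,\eta_0\in(0,1)$ such that, for each $\eta$ and large $\lambda$,
\[
\big\||h_j|+|\nabla h_j|\big\|_{L^2(S)}+\big\||r_j|+|r_j'|\big\|_{L^2(\cB)}\le e^{-c_1\lambda},\qquad \eta\lambda/2\le j\le\eta_0\lambda .
\]
Choose $b>0$ with $2\varsigma b(\delta+\delta_1)\le c_1$. Put $\lambda_1=b\lambda$ and $\tau_1=\varsigma\lambda_1$, and let $\tau\in[\tau_1,2\tau_1]$. Then $e^{\delta_1\tau-c_1\lambda}\le e^{-\delta\tau}$. Below, $\eta$ affects only how large $\lambda$ has to be.

\smallskip
{\bf b.} (A recursion in the order of differentiation.) Put
\[
X_j=\|Q_\tau(\chi e_j)\|,\qquad Z_j=\|Q_\tau\nabla(\chi h_j)\|+\|Q_\tau(\chi h_j)\| .
\]
Apply \eqref{e:carleman} to the components of $\chi h_j$, and use the first equation in \eqref{e:chain}. Recall that $\|Q_\tau f\|\le\|e^{\tau\psi}f\|$. The commutators with $\chi$ contribute $O(e^{-\delta\tau})$: on $S$ by step a, and off $S$ by \eqref{e:apriori}. So do the remainders and the last term of \eqref{e:carleman}. All coefficients commute with $Q_\tau$, so
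\[
\tau^{1/2}Z_j\le C(Z_j+X_j+e^{-\delta\tau}).
\]
For large $\lambda$ this gives $Z_j\le X_j+e^{-\delta\tau}$. The second equation in \eqref{e:chain} then yields
\[
X_{j+1}\le\frac C\lambda\big(X_j+e^{-\delta\tau}\big),\qquad \eta\lambda/2\le j\le\eta_0\lambda .
\]
Start at $m=\lceil\eta\lambda/2\rceil$, where we only know that $X_m\le Ce^{\delta_1\tau}$. For $n\ge\eta\lambda$, the factor $(C/\lambda)^{n-m}$ decays faster than any exponential in $\lambda$. Therefore $X_n+Z_n\le Ce^{-\delta\tau}$ for $\eta\lambda\le n\le\eta_0\lambda$. With a fixed large $C'$, the function $v=\chi w_n^\lambda/C'$ thus satisfies
\begin{equation}\label{e:v}
\|v\|\le1,\qquad \|Q_\tau v\|\le e^{-\delta\tau}\quad\text{for }\tau_1\le\tau\le2\tau_1 .
\end{equation}

\smallskip
{\bf c.} (Removing the weight.) Let $O\subset\cB$ be a small ball around $p_0$. The function
\[
u(\zeta)=\log\big\|G_{\lambda_1}*(e^{\zeta\psi}v)\big\|_{L^2(O)}
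\]
is subharmonic in $\C$, and $u(\zeta)\le\delta_1\re\zeta$ for $\re\zeta\ge0$. For $\tau\ge\tau_1$, Plancherel's theorem gives $\|G_{\lambda_1}*f\|\le\|G_{\tau/\varsigma}*f\|$. So $u\le-\delta\tau_1$ on $[\tau_1,2\tau_1]$, by \eqref{e:v}. The two-constants theorem, applied to $u-\delta_1\re\zeta$, now gives
\[
u(\zeta)\le(\delta_1-c_0\delta)\re\zeta=-\delta_1\re\zeta\qquad\text{for }\re\zeta\ge0,\ |\zeta|\le\tau_1/2 .
\]
Let $L$ be the Lipschitz constant of $\psi$ on $\cB$. For every $\zeta\in\C$, Young's inequality gives
\[
u(\zeta)\le|\zeta|\sup_O|\psi|+\log\int G_{\lambda_1}(s)e^{L|\zeta||s|}\,ds
\le|\zeta|\sup_O|\psi|+\frac{L^2|\zeta|^2}{2\lambda_1}+\log2 .
\]
Average over the circle $|\zeta|=q\lambda_1$, with $q\le\varsigma/2$. Use the first bound on its right half and the second on its left half. This gives
\[
u(0)\le\log2+q\lambda_1\Big(-\frac{\delta_1}{\pi}+\sup_O|\psi|+L^2q\Big).
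\]
We fix $q$ and $O$ so small that the bracket is negative and $\chi=1$ near $\overline O$. On $O$, the function $G_{\lambda_1}*((1-\chi)w_n^\lambda)$ is a Gaussian tail. Hence, for some $c_2>0$,
\[
\|G_{\lambda_1}*w_n^\lambda\|_{L^2(O)}\le Ce^{-c_2\lambda},\qquad\eta\lambda\le n\le\eta_0\lambda .
\]
Finally, $G_{\lambda_1}*G_\lambda=G_{\lambda'}$ with $\lambda'=\lambda b/(1+b)$. Thus $w_n^{\lambda'}=(1+1/b)^nG_{\lambda_1}*w_n^\lambda$. After decreasing $\eta_0$, the factor $(1+1/b)^n$ is at most $e^{c_2\lambda/2}$. Since $\lambda'$ is a fixed multiple of $\lambda$, the point $p_0$ is quiet.
\end{proof}

\subsection{Analyticity in time. Proof of S1}

\begin{proof}[Proof of Proposition~\ref{p:analytic}]
{\bf a.} We show that all points $(0,x)$ are quiet. The non-quiet points with $|t|\le\ell$ form a compact subset $F$ of $[-\ell,\ell]\times\overline\Omega$. Suppose that $(0,x_*)\in F$. Choose $x_1\notin\overline\Omega$ with $\dist(x_*,x_1)<\ell$, and put
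\[
\Phi(t,x)=-(1-\vartheta)\sqrt{t^2+\vartheta^2}-\dist(x,x_1).
\]
For small $\vartheta>0$ we have $\Phi(0,x_*)>-(1-\vartheta)\ell$. So $\Phi$ attains its maximum over $F$ at a point $p_0=(t_0,x_0)$ with $|t_0|<\ell$.

Take $x_2\ne x_0$ close to $x_0$ on a minimizing geodesic from $x_0$ to $x_1$. In $\Phi-\Phi(p_0)$, replace $\dist(x,x_1)$ by $\dist(x,x_2)+\dist(x_2,x_1)$ (Calabi's device). The resulting function $\phi$ is smooth near $p_0$, satisfies \eqref{e:timelike}, and is nonpositive on $F$. By Lemma~\ref{l:local}, $p_0$ is quiet, which is a contradiction.

\smallskip
{\bf b.} By compactness, \eqref{e:quiet} holds with $O=I_0\times\R^3$, for an interval $I_0$ around $0$. The $Y$-valued function $F_\lambda=G_\lambda*(\theta w)$ is entire in $t$. For real $s$ with $|s|\le r$, Taylor's series gives
\[
\|F_\lambda(\cdot+is)\|_{L^2(O)}\le\sum_{n\ge0}\frac{(r\lambda)^n}{n!}\|w_n^\lambda\|_{L^2(O)} .
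\]
Fix $r>0$ with $r\le c$ and $4er^2\le\eta_0$, and let $\eta<\min(r,\eta_0)$. We split the sum in three.
\begin{itemize}
\item By \eqref{e:apriori}, the terms with $n>\eta_0\lambda$ are at most $C2^{-n}$.
\item By \eqref{e:quiet}, those with $\eta\lambda\le n\le\eta_0\lambda$ add up to at most $1$.
\item Those with $n<\eta\lambda$ add up to at most $C(er/\eta)^{\eta\lambda}$.
\end{itemize}
If $\eta$ is small, the whole sum is at most $Ce^{\lambda r^2/16}$. The mean value inequality turns this into the same pointwise bound for $\|F_\lambda(t)\|_Y$, for complex $t$ near $\pm ir/2$.

We now use the Bros--Iagolnitzer criterion, see \cite{Sjo} or \cite[Section~9.6]{Hor}. It states that a compactly supported distribution $f$ on $\R$ is analytic near $0$ if, for some $r',c'>0$,
\[
|G_\lambda*f(t)|\le Ce^{\lambda((\im t)^2/2-c')}\qquad\text{for $t$ near $\pm ir'$ and large $\lambda$.}
\]
Since $r^2/16<(r/2)^2/2$, the function $(w(t),z)$ is analytic near $0$ for every $z\in Y$. Replacing $z$ by $e^{sA^*}z$, $s\in\R$, shows that $(e^{tA}Ay_0,z)$ is analytic on $\R$. So is its primitive $(e^{tA}y_0,z)$.
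\end{proof}

\begin{proposition}\label{p:bounded}
We have $N_T=N$ for $T>T_*$, and $N_T\supsetneq N$ for $T<T_*$. Moreover, $N\subset H_0(\curl,\Omega)^2$, and $A$ restricts to a bounded operator on $N$.
\end{proposition}

\begin{proof}
Let $y\in N_T$ and $T_*<T'<T$. For $\varphi\in C_c^\infty(0,T-T')$, the vector $y_\varphi=\int\varphi(t)e^{tA}y\,dt$ lies in $N_{T'}\cap\cD(A^3)$. For $g\in U$, the functional $z\mapsto(B^*z,g)_U$ is continuous on $\cD(A)$, so it has the form $(z,z_1)+(Az,z_2)$. By Proposition~\ref{p:analytic}, $(B^*e^{tA}y_\varphi,g)_U$ is therefore analytic in $t$. It vanishes on $(0,T')$, hence on $\R$. Letting $\varphi$ tend to the Dirac mass at $0$ gives $y\in N$.

Now let $y\in N$. Then $y_1=(I-A)^{-3}y\in N\cap\cD(A^3)$, so
\[
(e^{tA}y,z)=(1-\partial_t)^3(e^{tA}y_1,z)
\]
is differentiable for every $z$. A weakly differentiable orbit starts in $\cD(A)$. Hence $y\in\cD(A)$, $Ay\in N$ and $B^*y=0$. By the closed graph theorem, $A$ is bounded on $N$.

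Finally, let $T<T_*$. Take $y\notin\cD(A)$ supported where $\dist(x,\Gamma)>T/2$. By finite speed of propagation, $e^{tA}y$ vanishes near $\Gamma$ for $|t|\le T/2$. So $e^{-TA/2}y$ lies in $N_T$. It is not in $\cD(A)$, and hence not in $N$.
\end{proof}

In view of \eqref{e:duality}, this proves {\bf S1}.

\section{The optimal solution for a vanishing control weight}\label{s:limit}

We must identify $N$. The mean ergodic theorem for the contraction semigroup on $N$ gives
\begin{equation}\label{e:ergodic}
N=(N\cap\ker A)\oplus W,\qquad W=\overline{AN}.
\end{equation}
By Lemma~\ref{l:Y0}, it remains to study $W$. Denote the two components of $y$ by $\se(y)$ and $\sh(y)$. For $y\in W$, the field $\mu\sh(y)$ is a limit of curls of fields in $H_0(\curl,\Omega)$. Hence $\dv(\mu\sh(y))=0$ in $\R^3$, and $(0,\sh(y))\perp\ker A_0$. It follows that
\begin{equation}\label{e:poincare}
\omega_1\|\sh(y)\|_\mu\le\|\ve^{-1}\curl\sh(y)\|_\ve,\qquad\|\sh(y)\|_{H^2(\R^3)}\le C\|y\|\qquad(y\in W).
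\end{equation}
The second bound comes from \eqref{e:H1} and from \eqref{e:system} applied to $e^{tA}y$, because $A$ is bounded on $W$.

\subsection{Spectrum and support}

\begin{lemma}\label{l:support}
Let $V\subset W$ be a closed $A$-invariant subspace. Suppose that the spectrum of $-A|_V$ lies in a set $\Lambda$ which is a compact real interval or a single complex number. Then every $y\in V$ vanishes on each component of $\{x\in\overline\Omega:\kappa(x)\notin\Lambda\}$ that meets $\Gamma$.
\end{lemma}

\begin{proof}
Such a component lies in a component $G$ of $\{x\in\R^3:\kappa(x)\notin\Lambda\}$ which meets $\R^3\setminus\overline\Omega$. Let $F\subset\overline\Omega$ be the closure of the union of the supports of all $y\in V$, and suppose that $F$ meets $G$. Then some open ball disjoint from $F$ touches $F$ at a point $x_0\in G$.

Let $R_s=(s-A|_V)^{-1}$. The first component of $(s-A)R_sy=y$ reads
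\[
(s+\kappa)\,\se(R_sy)=\se(y)+\ve^{-1}\curl\sh(R_sy).
\]
Take a contour that surrounds $-\Lambda$ and leaves $-\kappa(x)$ outside for all $x$ near $x_0$. Divide by $s+\kappa(x)$ and integrate along it. Near $x_0$ this gives
\begin{equation}\label{e:e-from-h}
\se(y)=\frac1{2\pi i}\oint\frac{\ve^{-1}\curl\sh(R_sy)}{s+\kappa}\,ds .
\end{equation}
Write $\Delta_\gamma=\sum\gamma^{ij}\partial_i\partial_j$. By \eqref{e:system},
\begin{equation}\label{e:elliptic}
|\Delta_\gamma\sh(y)|\le C\big(|\nabla\sh(y)|+|\sh(y)|+|\sh(Ay)|+|\sh(A^2y)|+|\se(y)|\big).
\end{equation}

We use the classical elliptic Carleman estimate \cite[Chapter~28]{Hor}, with a weight adapted to the touching ball. It provides a smooth $\psi$ with $\psi(x_0)=0$ and $\psi\le-c|x-x_0|^2$ on $F$ near $x_0$, such that
\[
\tau^{1/2}\|e^{\tau\psi}(|v|+|\nabla v|)\|_{L^2}\le C\|e^{\tau\psi}\Delta_\gamma v\|_{L^2}
\]
for large $\tau$ and all $v\in H^2$ supported near $x_0$. Let $\chi$ be a cut-off with small support, equal to $1$ near $x_0$. Then $\psi\le-\delta<0$ on $F\cap\supp\nabla\chi$. Put
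\[
m(\tau)=\sup_{y\in V,\ \|y\|\le1}\big\|e^{\tau\psi}\big(|\chi\sh(y)|+|\nabla(\chi\sh(y))|\big)\big\|_{L^2},
\]
which is finite by \eqref{e:poincare}. The operators $A$, $A^2$ and $R_s$, for $s$ on the contour, are uniformly bounded on $V$. So \eqref{e:e-from-h} and \eqref{e:elliptic} give
\[
\tau^{1/2}m(\tau)\le Cm(\tau)+Ce^{-\delta\tau}.
\]
Hence $m(\tau)\le e^{-\delta\tau}$ for large $\tau$, and all the fields $\sh(y)$ vanish on one neighbourhood of $x_0$. By \eqref{e:e-from-h}, so do the fields $\se(y)$. This contradicts $x_0\in F$.
\end{proof}

\subsection{A hidden self-adjointness}
Consider the Hermitian form
\[
[y,y']=(\Theta y,y')=(\se(y),\se(y'))_\ve-(\sh(y),\sh(y'))_\mu .
\]
By \eqref{e:diss}, $[Ay,y']=[y,Ay']$ on $W$.

\begin{lemma}\label{l:positive}
Under the assumptions of {\bf S2}, the form $[\cdot,\cdot]$ is an inner product on $W$, equivalent to that of $Y$. The operator $-A|_W$ is self-adjoint for it, with spectrum in $[0,M]$.
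\end{lemma}

\begin{proof}
{\bf a.} We first show that every eigenvector $y=(e,h)\in W$ has $h=0$. Let $Ay=-cy$. By Lemma~\ref{l:support} with $V=\C y$, the number $c$ is real, and $y$ vanishes on $\{\kappa<c\}$. The eigenvalue equation and \eqref{e:diss} give
\[
\ve^{-1}\curl h=(\kappa-c)e,\qquad((\kappa-c)e,e)_\ve=c\|h\|_\mu^2,\qquad0\le c\le M .
\]
Under $(H_+)$, $y$ also vanishes on $\{\kappa>c\}$. Then $\curl h=0$, and $h=0$ by \eqref{e:poincare}. In the other case,
\[
\omega_1^2\|h\|_\mu^2\le\|(\kappa-c)e\|_\ve^2\le(M-c)\,c\,\|h\|_\mu^2\le\tfrac14M^2\|h\|_\mu^2,
\]
and again $h=0$. Thus $[y,y]>0$ for every eigenvector in $W$.

\smallskip
{\bf b.} By \eqref{e:poincare} and Rellich's theorem, $\sh\colon W\to L^2$ is compact. So the Gram operator $I-2\sh^*\sh$ of the form is a compact perturbation of the identity. Its kernel is finite-dimensional and $A$-invariant, and the form vanishes on it. By step a, this kernel is trivial.

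Hence $W$ is a Pontryagin space, with a finite number $k$ of negative squares. By Pontryagin's theorem \cite[Chapter~IX]{Bog}, a bounded self-adjoint operator on such a space has a $k$-dimensional invariant subspace on which the form is nonpositive. If $k>0$, this subspace contains an eigenvector, contrary to step a. So the Gram operator is positive and invertible.

The spectrum of $-A|_W$ is therefore real and consists of approximate eigenvalues. By \eqref{e:diss} it lies in $[0,M]$.
\end{proof}

\subsection{The reachable set and the limit of the Riccati operator}

\begin{proof}[Proof of {\bf S2}]
{\bf a.} Let $y=(e,h)\in W$. For $0<c<M$, let $y_c=\mathbf 1_{(-\infty,c)}(-A|_W)\,y$. Let $\chi_c$ be the indicator function of $\{\kappa\ge c\}$, and put $v_c=\chi_cy_c\in Y$.

The vector $y-y_c$ lies in the spectral subspace of $[c,M]$. By Lemma~\ref{l:support} and $(H_-)$, it vanishes on $\{\kappa<c\}$. This means that
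\begin{equation}\label{e:vc}
\chi_cy=(y-y_c)+v_c .
\end{equation}
Now $\int_0^M\chi_cy\,dc=\kappa y$, and $\int_0^M(y-y_c)\,dc=-Ay$ by the spectral theorem. Therefore
\begin{equation}\label{e:layer}
\kappa y+Ay=\int_0^Mv_c\,dc,\qquad\text{and in particular}\qquad\ve^{-1}\curl h=\int_0^M\se(v_c)\,dc .
\end{equation}
We claim that $h=0$.

\smallskip
{\bf b.} Assume $(H_+)$. By Lemma~\ref{l:support}, $y_c$ vanishes on $\{\kappa>c\}$. So $v_c$ vanishes off $\{\kappa=c\}$, which is a null set for all but countably many $c$. The claim follows from \eqref{e:layer} and \eqref{e:poincare}.

\smallskip
{\bf c.} Assume instead that $\sqrt3\,M<\omega_1$. Put
\[
m=\sup\{\|\sh(y')\|_\mu:\ y'\in W,\ [y',y']\le1\}<\infty,
\]
and let $[y,y]\le1$. By Lemma~\ref{l:positive}, $\|\sh(y_c)\|_\mu\le m$ and $\|\sh(Ay)\|_\mu\le Mm$. Since $[y_c,y-y_c]=0$, identity \eqref{e:vc} gives
\[
[v_c,y]=[y_c,\chi_cy]=[y_c,v_c]=[v_c,v_c].
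\]
Integration by parts gives $(\ve^{-1}\curl h,e)_\ve=-(h,\sh(Ay))_\mu$. Hence, by \eqref{e:layer},
\[
\int_0^M[v_c,v_c]\,dc=[\kappa y+Ay,y]=-2\re(\sh(Ay),h)_\mu-(\kappa h,h)_\mu\le2Mm^2 .
\]
As $\|\sh(v_c)\|_\mu\le m$, it follows that $\int_0^M\|\se(v_c)\|_\ve^2\,dc\le3Mm^2$. Now \eqref{e:poincare}, \eqref{e:layer} and the Cauchy--Schwarz inequality give
\[
\omega_1^2\|h\|_\mu^2\le M\int_0^M\|\se(v_c)\|_\ve^2\,dc\le3M^2m^2 .
\]
Taking the supremum over $y$ yields $m=0$, which proves the claim.

\smallskip
{\bf d.} Thus $\sh=0$ on $W$. If $y=(e,0)\in W$, then $\sh(Ay)=0$ means that $\curl e=0$. The same applies to $Ay=(-\kappa e,0)$, and so $\nabla\kappa\times e=0$. Hence $W\subset Y_0$. By \eqref{e:ergodic} and Lemma~\ref{l:Y0}, $N=Y_0$. Since $\Theta Y_0=Y_0$, Proposition~\ref{p:bounded} and \eqref{e:duality} finish the proof.
\end{proof}

\begin{proof}[Proof of {\bf S3}]
As $\alpha\to0$, the operator $(I+\alpha^{-1}L_TL_T^*)^{-1}$ converges strongly to the orthogonal projection onto $\ker L_T^*=Y_0$. By Lemma~\ref{l:Y0}, $\Pi_0e^{TA}=e^{TA^*}\Pi_0=e^{-TK}\Pi_0$. Both limits now follow from \eqref{e:optimal}.
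\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Statement {\bf S2} applies in both cases. As $\Gamma$ is connected, the curl-free fields in $H_0(\curl,\Omega)$ are the gradients of functions in $H_0^1(\Omega)$. So orthogonality to the magnetic part of $Y_0$ means $\dv(\mu h)=0$. It remains to find the electric part.

Let $(e,0)\in Y_0$. Then $e=\nabla p$ and $\nabla\kappa\times\nabla p=0$ in $\R^3$. In a coordinate box in which $\kappa$ is one of the coordinates, $p$ is thus a function of $\kappa$ alone.

a) By Sard's theorem, $\kappa(x)$ is a regular value of $\kappa|_\Gamma$ for almost every $x\in\Omega$. Consider the component through such an $x$ of the level surface in $\overline\Omega$. If it missed $\Gamma$, it would bound a region inside $\Omega$, because $\Gamma$ is connected. That region would contain a critical point of $\kappa$. So the component meets $\Gamma$, transversally, and $x$ is joined to $\R^3\setminus\overline\Omega$ by a path in the level surface. Covering this path by finitely many boxes, we see that $e=0$ near $x$. Hence $e=0$.

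b) Here $p$ is radial. Conversely, every field $f(|x|)x/|x|$ in $L^2(\Omega)$ belongs to the electric part of $Y_0$. Orthogonality to these fields is the stated flux condition.
\end{proof}

\section{On the failure of exact null controllability}\label{s:exact}

We need the following known fact \cite{Las,ABMW}, whose short proof we include.

\begin{lemma}\label{l:discrete}
The spectrum of $A$ is discrete in $\C\setminus[-M,0]$.
\end{lemma}

\begin{proof}
Let $E$ be the orthogonal projection onto $\ker A_0$, and let $s\notin[-M,0]$. Suppose that $y_n\rightharpoonup0$ and $(s-A)y_n\to0$. Then $A_0y_n$ is bounded, so $(I-E)y_n\to0$ by compactness. Hence $(s+EKE)Ey_n\to0$. Since $0\le EKE\le M$, it follows that $Ey_n\to0$.

So $s-A$ is semi-Fredholm on the connected set $\C\setminus[-M,0]$. It is invertible for $s>0$, and analytic Fredholm theory gives the result.
\end{proof}

\begin{proof}[Proof of {\bf S4}]
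Fix $R>M$ such that the circle $|s|=R$ avoids the spectrum of $A$. Put $R_s=(s-A)^{-1}$ and $\Pi=\frac1{2\pi i}\oint_{|s|=R}R_s\,ds$. Fix a closed ball $\cB\subset\Omega$ on which $\nabla\kappa\ne0$.

\smallskip
{\bf a.} (The slow part of a reachable state is smooth.) For $g\in L^2(0,T;U)$,
\[
e^{-TA}\Pi L_Tg=\frac1{2\pi i}\oint_{|s|=R}w_s\,ds,\qquad w_s=R_sB\int_0^Te^{-st}g(t)\,dt .
\]
The operator $R_sB$ is bounded from $U$ to $Y$, and $B^*$ vanishes on test functions. Hence $w_s=(e,h)$ solves
\[
\curl h=(s+\kappa)\ve e,\qquad\curl e=-s\mu h\qquad\text{in }\Omega .
\]
In particular $\dv((s+\kappa)\ve e)=\dv(\mu h)=0$. As $s+\kappa$ does not vanish, interior elliptic regularity gives
\begin{equation}\label{e:smooth}
\|e^{-TA}\Pi L_Tg\|_{H^j(\cB)}\le C_j\|g\|_{L^2(0,T;U)}\qquad\text{for every }j .
\end{equation}

\smallskip
{\bf b.} (An oscillating magnetic field leaves an oscillating charge.) Choose orthonormal vectors $p,\xi\in\R^3$ and a smooth $\theta$ supported in $\cB$, with $\theta\,p\cdot\nabla\kappa\not\equiv0$. Put
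\[
a_\lambda=\ve^{-1}p\,\theta(x)e^{i\lambda\xi\cdot x},\qquad y_\lambda=(0,\mu^{-1}\curl a_\lambda),\qquad f_\lambda=\nabla\kappa\cdot\ve a_\lambda .
\]
The definition of $A$ gives $R_sy_\lambda=(a_\lambda,0)-R_s((s+\kappa)a_\lambda,0)$. The field $b_\lambda=i\lambda^{-1}(s+\kappa)\,\xi\times\ve a_\lambda$ is $O(\lambda^{-1})$, and
\[
((s+\kappa)a_\lambda,0)=A(0,b_\lambda)+O(\lambda^{-1})\qquad\text{in }Y .
\]
Since $R_sA$ is bounded, the field $e_s=\se(R_sy_\lambda)$ equals $a_\lambda+O(\lambda^{-1})$ in $L^2$, uniformly for $|s|=R$. Moreover $(s+\kappa)\ve e_s$ is a curl, so
\[
\dv(\ve e_s)=-\frac{\nabla\kappa\cdot\ve e_s}{s+\kappa}=-\frac{f_\lambda}{s+\kappa}+O(\lambda^{-1})\qquad\text{in }L^2(\Omega).
\]
Integrate over the circle and test with $f_\lambda$. With $z_\lambda=(\nabla f_\lambda,0)$, we get
\begin{equation}\label{e:lower}
(\Pi y_\lambda,z_\lambda)=\|\theta\,p\cdot\nabla\kappa\|_{L^2}^2+O(\lambda^{-1}).
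\end{equation}

\smallskip
{\bf c.} Suppose that {\bf S4} is false. Then the Fr\'echet space of smooth fields $a$ supported in $\cB$ is the union of the closed, convex, symmetric sets
\[
\big\{a:\ (P_\alpha y_0,y_0)\le k\alpha^{1/k}\text{ for }0<\alpha<1\big\},\qquad k=1,2,\dots,
\]
where $y_0=(0,\mu^{-1}\curl a)$. By Baire's theorem, there are $k,l,C$ such that
\[
(P_\alpha y_0,y_0)\le C\alpha^{1/k}\|a\|_{C^l}^2\qquad\text{for all such $a$ and }0<\alpha<1 .
\]
The optimal pair for the datum $y_\lambda$ then satisfies $\|\hat y(T)\|\le C\alpha^{1/(2k)}\lambda^l$. Comparison with the zero control gives $\|\hat g\|\le C\alpha^{-1/2}\lambda$. Now
\[
\Pi y_\lambda=e^{-TA}\Pi\hat y(T)-e^{-TA}\Pi L_T\hat g .
\]
We have $\|z_\lambda\|\le C\lambda$. In the last term we integrate by parts $j$ times against the oscillation of $z_\lambda$ and use \eqref{e:smooth}. This gives
\[
|(\Pi y_\lambda,z_\lambda)|\le C\alpha^{1/(2k)}\lambda^{l+1}+C_j\alpha^{-1/2}\lambda^{2-j}.
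\]
Take $\alpha=\lambda^{-2k(l+2)}$ and $j>k(l+2)+2$. The right side tends to zero as $\lambda\to\infty$, which contradicts \eqref{e:lower}.

Finally, a control steering $y_0$ to zero would give $(P_\alpha y_0,y_0)\le C\alpha$.
\end{proof}

\section{The case of a strong conductor: hidden eddy currents}\label{s:example}

We construct a decaying field with $\curl h\ne0$ that never reaches the boundary.

\begin{proof}[Proof of {\bf S5}]
Let $\Omega=\{|x|<2\}$ and $\ve=\mu=I$. Let $m$ be smooth and nonincreasing on $[0,2]$, with $m=1$ near $0$, $m>0$ on $[0,1)$ and $m=0$ on $[1,2]$. Define
\[
c=\min\Big\{\int_0^1\Big(u'^2+\frac{2u^2}{r^2}\Big)\frac{dr}{m}:\ u\in H_0^1(0,1),\ \int_0^1u^2\,dr=1\Big\}>0 .
\]
Since $m\le1$, the minimum is attained, by a function $u$ that is positive on $(0,1)$. We take $\kappa=c+m(|x|)$, which satisfies $(H_-)$.

Put $v=u'/m$ and $p=2u/(r^2m)$. The Euler--Lagrange equation is $v'=p-cu$. Near $r=1$ we have $p>cu$, so $v$ increases there. Since $u>0$ and $u(1)=0$, the function $v$ is negative near $1$, and so it has a finite limit at $1$. Then $u(r)=\int_r^1m|v|\le Cm(r)$ near $1$, and $p$ is bounded there as well. Near $0$, $u$ is the regular solution of $u''+(c-2r^{-2})u=0$, that is, $r^2$ times an even analytic function.

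On $[1,2]$ set $u=0$ and $p=v'$, where $v$ is any smooth function that continues $v$ continuously at $r=1$ and vanishes near $2$. In spherical coordinates $(r,\vartheta,\varphi)$, define
\[
e=p\cos\vartheta\;\hat r-\frac vr\sin\vartheta\;\hat\vartheta,\qquad h=\frac ur\sin\vartheta\;\hat\varphi .
\]
These fields are bounded, smooth near the origin, and compactly supported in $\Omega$. Their tangential components are continuous across $r=1$, and
\[
\curl h=\frac{2u}{r^2}\cos\vartheta\;\hat r-\frac{u'}r\sin\vartheta\;\hat\vartheta=me,\qquad
\curl e=\frac{p-v'}r\sin\vartheta\;\hat\varphi=ch .
\]
Thus $y=(e,h)$ satisfies $Ay=-cy$ and $B^*y=0$, so $y\in N$. By \eqref{e:duality}, $\Theta y\perp\cR_T$ for every $T$. But $\curl h\ne0$, so $\Theta y\notin Y_0$.
\end{proof}

\end{document}
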